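# Understanding the Cost of Zero-shot Transfer in CLIP: Exponential Lower Bounds with a Locked Text Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) proved that, in a linear model of image-text data with $K$ latent classes, gradient descent on the CLIP loss with a locked text encoder achieves zero-shot transfer, while the square loss can fail. Their sample and iteration bounds are quadratic in $K$, which can be exponential in the dimension $d$. We reduce this dependence to linear and show that it cannot be reduced further.

We construct an instance in which every image equals its text and the margin is constant, yet contrastive training misclassifies almost every image until it has used $e^{\Omega(d)}$ samples and steps. The square loss solves the same instance with $O(d\log d)$ samples. We also determine the minimax zero-shot error from $N$ pairs. It is $\Theta(\min\{1,Kd/N\})$ with a locked text encoder, whatever the loss and the image encoder, and $\Theta(\min\{1,d/N\})$ without this restriction.

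## 1 Introduction

CLIP (Radford et al., 2021) learns to score matching image-text pairs above the other pairs in a batch. It then classifies a new image by comparing it with one prompt per class. Chen et al. (2024) analyzed this procedure for a fixed batch size $B$. In their linear case study, each modality mixes a shared feature, which takes $K$ values, with unique features of its own. They show that training the image encoder alone suffices, that small batches suffice, and that the square loss can fail where the contrastive loss succeeds.

Their guarantee carries a factor $C_B=\tilde O(K/B)$, which comes from a coupon-collector argument. To reach error $\epsilon$ with $B\le K$, it requires about $(K/(B\epsilon))^2$ batches and as many gradient steps. A shared feature represents a combination of topics, so $K$ can be exponential in the dimension, while the model has only quadratically many parameters. We therefore ask: *is the dependence on the number of classes due to the proof, the loss, the architecture, or the learning problem itself?*

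The loss and the architecture each force this dependence, but the learning problem does not. Our contributions are the following.

- We improve the guarantee to $\tilde O(K/(B\epsilon))$ batches and steps, and prove that $\Omega(K/(B\epsilon))$ steps are necessary. The hard instance has identical modalities, constant margin and dimension $O(\log K)$. On it, contrastive updates must compare $\Omega(K)$ pairs of samples to reach even 1% accuracy. A second instance defeats the global minimizers of the loss with normalized embeddings.
- On the first instance, $O(\log K\log\log K)$ samples suffice for the square loss, and also for CLIP with the squared-distance regularizer of Chen et al. That regularizer was proposed to enlarge the margin; it can also reduce the sample size exponentially.
- We determine the minimax zero-shot error up to absolute constants. Locking the text encoder multiplies the sample complexity by $\Theta(K)$. The optimal unlocked method uses two linear encoders and no negative pairs.

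**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\otimes$ for the Kronecker product. Logarithms are natural, and $\tilde O$ and $\tilde\Theta$ suppress logarithmic factors.

## 2 Related Work

**Guarantees for zero-shot transfer.** Our model is that of Chen et al. (2024). Later work gives statistical guarantees for contrastive pre-training and zero-shot prediction in more general settings (Oko et al., 2025; Mehta & Harchaoui, 2025; Li et al., 2026). Ren & Li (2023) prove that a normalized two-encoder linear model becomes aligned and balanced in polynomial time. Alon et al. (2024) determine the sample complexity of predicting comparisons drawn from the training distribution. Our lower bounds concern a test in which the correct prompt must beat all $K-1$ others at once.

**Limitations of contrastive learning.** The closest earlier idea is due to Ozair et al. (2019). Building on McAllester & Stratos (2020), they argued and observed experimentally that contrastive learning needs a sample size exponential in the mutual information, which here is $\log K$. The theorem behind their argument concerns certifying mutual information, and does not bound the downstream error of the learned encoder. We prove such a bound.

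Robinson et al. (2021) show that minimizers of the contrastive loss may keep or suppress a feature. Xue et al. (2023) prove suppression for minimum-norm minimizers of the spectral loss under a narrow embedding or imperfect augmentations. Our Section 4 instances have neither. Saunshi et al. (2019), Ash et al. (2022) and Awasthi et al. (2022) study the number of negatives. Cho et al. (2023) show that the minimizer changes when some pairs never share a batch.

**Hubs and proof techniques.** Prompts that attract many images are known as hubs (Radovanović et al., 2010; Dinu et al., 2015). Section 6 combines them with the rare-point method of Ehrenfeucht et al. (1989). Our upper bounds use the likelihood argument of Zhang (2006) and the closure algorithm of Helmbold et al. (1990).

## 3 Problem Setting and Preliminaries

### 3.1 Data Distribution

**Definition 3.1** (Linear model; Chen et al., 2024, Definition 5.3). The shared feature $z$ is uniform on a set $\mathcal V=\{v_1,\dots,v_K\}\subset\mathbb R^{K_1}$ of unit vectors, called classes. They have margin $\gamma>0$, meaning $\langle v_k,v_{k'}\rangle\le1-\gamma$ for $k\ne k'$. The unique features $\xi\in\mathbb R^{K_2}$ and $\zeta\in\mathbb R^{K_3}$ are bounded, independent given $z$, and possibly absent. The image and the text are
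$$x=G\begin{bmatrix}z\\ \xi\end{bmatrix}\in\mathbb R^{d_1},\qquad y=H\begin{bmatrix}z\\ \zeta\end{bmatrix}\in\mathbb R^{d_2},$$
where the dictionaries $G,H$ have full column rank.

Thus $z$ is a linear function of $x$, and also of $y$. In particular, some matrix $W^*$ satisfies $\langle W^*x,y'\rangle=\langle z,z'\rangle$ for every image $x$ of class $z$ and every text $y'$ of class $z'$.

At test time we draw $(x,z)$ and, independently, one prompt $\bar y_k$ from each class $v_k$. Let $y^*$ be the prompt of class $z$. The top-$r$ error of a score function $f$ is
$$\mathrm{Err}_r(f)=\mathbb P\Big(\big|\{k:v_k\ne z,\ f(x,\bar y_k)\ge f(x,y^*)\}\big|\ge r\Big).$$
Ties count as errors. Breaking them at random changes $\mathrm{Err}_1$ by a factor of at most two.

### 3.2 Learning via Contrastive Loss

The sample consists of $N=nB$ independent pairs, split into $n$ batches of size $B$. With $\mathcal B(i)$ the batch containing $i$, the CLIP loss at temperature $\tau$ is
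$$\hat L(f)=\frac1N\sum_{i=1}^N\Big[\log\sum_{j\in\mathcal B(i)}e^{(f(x_i,y_j)-f(x_i,y_i))/\tau}+\log\sum_{j\in\mathcal B(i)}e^{(f(x_j,y_i)-f(x_i,y_i))/\tau}\Big].$$
Following Chen et al., we train $f_W(x,y)=\langle Wx,y\rangle$ by $W^{(t+1)}=W^{(t)}-\eta_t\nabla\hat L(W^{(t)})$. We first sharpen their Theorem 5.5, to obtain the rate that our lower bounds will match.

**Theorem 3.2.** Let $2\le B\le K$ and $\Lambda=\sup\|x\|\cdot\sup\|y\|$. Run $T\ge1$ steps from $W^{(0)}=0$ with $\eta_t=\tau^2/(2\Lambda^2)$. With probability at least $1-\delta$,
$$\mathrm{Err}_1(f_{W^{(T)}})\le\frac{18K}{B}\left[\frac{2+\Lambda^2\|W^*\|_F^2\gamma^{-2}\log^2(BT)}{T}+\frac{6+2d_1d_2\log(5nT)+2\log(1/\delta)}{n}\right].$$

If $d_1$, $d_2$ and $\Lambda\|W^*\|_F/\gamma$ are polylogarithmic in $K$, error $\epsilon$ is therefore reached with $T=\tilde O(K/(B\epsilon))$ steps and $N=\tilde O(K/\epsilon)$ pairs.

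## 4 Contrastive Loss Needs Exponentially Many Samples

In this section $x=y=z$, so $W=I$ classifies perfectly. The following definition lets us treat many training procedures together.

**Definition 4.1** (Contrastive cone). For a set $\mathcal P$ of unordered pairs of sample indices, $\mathcal C(\mathcal P)$ is the set of nonnegative combinations of
$$(y_i-y_j)x_i^\top\quad\text{and}\quad y_i(x_i-x_j)^\top\quad(\{i,j\}\in\mathcal P),\qquad y_ix_i^\top\quad(i\in[N]).$$

Consider any differentiable loss that is non-increasing in the gaps $f(x_i,y_i)-f(x_i,y_j)$ and $f(x_i,y_i)-f(x_j,y_i)$ for $\{i,j\}\in\mathcal P$, and depends on nothing else. Gradient descent on it from zero stays in $\mathcal C(\mathcal P)$. This remains true with stochastic gradients, arbitrary step size and temperature schedules, momentum, multiplicative weight decay and hard-negative weighting.

**Theorem 4.2.** Fix $r\ge1$ and $\delta\in(0,1)$. There are constants $\gamma,C,K_0>0$ with the following property. For every $K\ge K_0$ and $q\in[K^{-1/2},1]$, there is an instance with $x=y=z$, $K$ classes, margin $\gamma$ and dimension $d=2\lceil600\log K\rceil$ such that:

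1. **(Samples.)** Let $\mathcal P$ be chosen independently of the data. With probability at least $1-Cq|\mathcal P|/K$, every $W\in\mathcal C(\mathcal P)$ has $\mathrm{Err}_r(f_W)\ge(1-\delta)q$.
2. **(Iterations.)** Let $n\ge1$, $B\ge2$, $T\ge1$ and $\tau>0$ be arbitrary. With probability at least $1-C(qBT+1)/K$, gradient descent from zero with any step sizes $0\le\eta_t\le\eta_0$ has $\mathrm{Err}_r(f_{W^{(t)}})\ge(1-\delta)q$ for all $t\le T$.

The classes in the construction form families of constant size, and different families are nearly orthogonal. The coordinates split into two blocks of unequal variance. Every comparison between different families favors the block of higher variance, whatever weight the loss assigns to it. This confines $W$ to a halfspace until two members of one family are compared. The main step of the proof shows that every matrix in that halfspace fails.

**Remark 4.3** (Batch size). Take $q=1$ and $\delta=0.01$. Fixed batches have $|\mathcal P|\le NB/2$, so accuracy above 1% requires $N=\Omega(K/B)$, however long training runs. If all pairs may be compared, for example by reshuffling or by mining negatives from the whole sample, it still requires $N=\Omega(\sqrt K)=e^{\Omega(d)}$.

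**Remark 4.4** (Initialization). For any fixed $W^{(0)}$, the first part also holds for $W^{(0)}+\mathcal C(\mathcal P)$ on one of the two instances $(x,y)=(\pm z,z)$.

Taking $r=1$, $\delta=1/2$ and $q=4\epsilon$, and comparing with Theorem 3.2, settles the number of steps.

**Corollary 4.5.** Let $K$ be large, $2\le B\le K$ and $K^{-1/2}\le\epsilon\le1/4$. On the resulting instance, gradient descent from zero with non-increasing step sizes needs $\Omega(K/(B\epsilon))$ steps to reach top-1 error $\epsilon$ with probability $1/2$, for every sample size. Given enough samples, $\tilde O(K/(B\epsilon))$ steps suffice.

### 4.1 Normalizing the Embeddings Is Not Enough

Practical CLIP models use cosine similarity, whose gradients need not lie in the cone. We therefore consider $f^{\cos}_W(x,y)=\langle Wx,y\rangle/(\|Wx\|\|y\|)$, defined as zero when $Wx=0$. Here the obstruction lies in the objective, so it applies to every optimizer that succeeds in minimizing it.

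**Theorem 4.6.** Fix $r\ge1$ and $\delta\in(0,1)$. There are constants $\gamma,c,C,K_0>0$ with the following property. For every $K\ge K_0$, there is an instance with $x=y=z$, $K$ classes, margin $\gamma$ and dimension $d=\lceil600\log K\rceil+1$ such that, if $B\ge3$, $\tau\le c/\log B$ and $N\ge Cd^2$, then with probability at least $1-\delta-CNB/K$, every $W$ satisfies
$$\hat L(f^{\cos}_W)\le2\inf_{W'}\hat L(f^{\cos}_{W'})\quad\Longrightarrow\quad\mathrm{Err}_r(f^{\cos}_W)\ge1-\delta .$$

In this instance all texts lie close to a common direction. The loss rewards removing that direction from the image embedding, because doing so separates the families better. The same direction is needed to rank classes within a family.

## 5 Faster Transfer via Regularization

Let $\hat R(W)=\frac1{2N}\sum_i\|Wx_i-y_i\|^2$. Chen et al. give an instance on which this square loss fails even with infinite data. They also use it as a regularizer to enlarge the margin. On our instance it removes the exponential cost.

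**Theorem 5.1.** Consider the instance of Theorem 4.2 with $q=1$. With probability at least $1-de^{-N/(400d)}$, each of the following runs of gradient descent from zero classifies every class correctly with margin $\gamma/2$:

1. on $\hat R$, with step size $1$, for $T\ge100d\log(4\sqrt d/\gamma)$ steps;
2. on $\hat L+\hat R$, with $\tau\le\gamma/\log(12800Bd/\gamma^2)$ and step size $\eta=(1+2\tau^{-2})^{-1}$, for $T\ge3200d^2/(\eta\gamma^2)$ steps.

**Remark 5.2.** Chen et al. also write their regularizer as $-\frac1N\sum_if(x_i,y_i)$, which agrees with $\hat R$ up to a constant for unit-norm embeddings. For the score $f_W$, the two forms behave very differently. The linear form only adds multiples of $y_ix_i^\top$, so it remains subject to the sample lower bound of Theorem 4.2.

## 6 The Price of Locking the Text Encoder

We next ask whether a better loss can remove the dependence on $K$ on every instance. A learner is a possibly randomized map from $N$ pairs to a score function. It is *locked* if it outputs $f(x,y)=\mathrm{sim}(g(x),y)$, where $g$ is an arbitrary function and $\mathrm{sim}$ is the inner product, the cosine or the negative Euclidean distance. These are the three similarities considered by Chen et al. Let $\mathfrak D(K,d)$ be the set of instances of Definition 3.1 with $K$ classes and $K_1,K_2,K_3\le d$.

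**Theorem 6.1.** For all $d\ge2$, $2\le K\le2^d$ and $N\ge1$,
$$\inf_{\text{locked learners}}\ \sup_{\mathfrak D(K,d)}\mathbb E\,\mathrm{Err}_1=\Theta\Big(\min\Big\{1,\frac{Kd}N\Big\}\Big),\qquad \inf_{\text{all learners}}\ \sup_{\mathfrak D(K,d)}\mathbb E\,\mathrm{Err}_1=\Theta\Big(\min\Big\{1,\frac dN\Big\}\Big),$$
with absolute constants. The lower bounds hold on instances with $\gamma\ge2/d$ whose feature norms and dictionary condition numbers are polynomial in $d$.

The second rate is attained by two linear encoders. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}\{(x_i,y_i)\}\subset\mathbb R^{d_1+d_2}$, and set
$$g(x)=\Pi(x,0),\qquad h(y)=-\Pi(0,y).\tag{1}$$
These encoders have zero square loss on the sample. With either cosine similarity or Euclidean distance, their expected error is at most $(K_1+K_2+K_3)/(N+1)$, regardless of $K$ and $\gamma$.

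**Remark 6.2.** Under a locked text encoder, one prompt with an unseen unique feature can attract a constant fraction of all images, and any of the $K$ prompts may carry such a feature. Under (1), such a prompt cannot beat a correct prompt whose embedding matches that of the image.

**Remark 6.3.** An unnormalized linear text head does not help, because $\langle g(x),Vy\rangle=\langle V^\top g(x),y\rangle$ is locked. The theorem also shows that, for square dictionaries, the sample size $\tilde O(Kd^2/\epsilon)$ of Theorem 3.2 is optimal among locked learners up to a factor $\tilde O(d)$.

## 7 Conclusion

In the linear model of Chen et al. (2024) with polylogarithmic problem parameters and $B\le K$, gradient descent on the CLIP loss needs $\tilde\Theta(K/(B\epsilon))$ steps and $\tilde\Theta(K/\epsilon)$ pairs in the worst case, over the range of $\epsilon$ in Corollary 4.5. The contrastive loss causes an exponential cost because similar classes are rarely compared. The locked text encoder causes one because a single unfamiliar prompt can affect many images. Two linear encoders fitted to positive pairs avoid both.

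**Limitations and future work.** Our exponential lower bounds do not cover models that train and normalize both encoders, and Theorem 4.2 does not cover preconditioned methods such as Adam. The estimator (1) relies on the exact linear structure of Definition 3.1. For $x=y$ and large batches, we do not determine the sample complexity of CLIP between $\max\{K/B,\sqrt K\}$ and $K$. All lower bounds are worst-case statements, and we report no experiments.

## References

- Alon, Avdiukhin, Elboim, Fischer, Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.
- Ash, Goel, Krishnamurthy, Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.
- Awasthi, Dikkala, Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- Carbery, Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
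- Chen, Deng, Li, Gu. Understanding transferable representation learning and zero-shot transfer in CLIP. ICLR, 2024.
- Cho et al. Mini-batch optimization of contrastive loss. arXiv:2307.05906, 2023.
- Dinu, Lazaridou, Baroni. Improving zero-shot learning by mitigating the hubness problem. ICLR Workshop, 2015.
- Ehrenfeucht, Haussler, Kearns, Valiant. A general lower bound on the number of examples needed for learning. Inf. Comput., 1989.
- Helmbold, Sloan, Warmuth. Learning nested differences of intersection-closed concept classes. Machine Learning, 1990.
- Li, Wei, Yang, Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- McAllester, Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.
- Mehta, Harchaoui. A generalization theory for zero-shot prediction. arXiv:2507.09128, 2025.
- Oko, Lin, Cai, Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.
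- Ozair, Lynch, Bengio, van den Oord, Levine, Sermanet. Wasserstein dependency measure for representation learning. NeurIPS, 2019.
- Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
- Radovanović, Nanopoulos, Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. JMLR, 2010.
- Ren, Li. On the importance of contrastive loss in multimodal learning. arXiv:2304.03717, 2023.
- Robinson et al. Can contrastive learning avoid shortcut solutions? NeurIPS, 2021.
- Saunshi, Plevrakis, Arora, Khodak, Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xue, Joshi, Gan, Chen, Mirzasoleiman. Which features are learnt by contrastive learning? ICML, 2023.
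- Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist., 2006.

## A Standard Facts

**Fact A.1** (Carbery & Wright, 2001). There is an absolute constant $C_0$ such that, for a standard Gaussian vector $u$, a nonzero polynomial $p$ of degree at most two and $\kappa>0$, we have $\mathbb P(|p(u)|\le\kappa^2\,\mathbb E|p(u)|)\le C_0\kappa$.

**Fact A.2** (VC bounds; see Vershynin, 2018, Section 8.3). Over a class of sets of VC dimension $D$, the largest deviation between true probabilities and frequencies in $N$ i.i.d. samples has expectation $O(\sqrt{D/N})$. Unions or intersections of a bounded number of halfspaces in a $D$-dimensional feature space have VC dimension $O(D)$.

**Fact A.3** (Tropp, 2012). If $z_1,\dots,z_N$ are i.i.d. unit vectors in $\mathbb R^d$ with $\mathbb Ez_1z_1^\top\succeq\lambda I$, then $\frac1N\sum_iz_iz_i^\top\succeq\frac\lambda2I$ with probability at least $1-de^{-N\lambda/8}$.

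**Fact A.4** (Smooth convex optimization). If $F$ is convex and $(1/\eta)$-smooth, gradient descent from zero with step size $\eta$ satisfies $F(W^{(T)})\le F(U)+\|U\|_F^2/(2\eta T)$ for every $U$.

## B Proof of Results in Section 3

Let $N_i=|\{j\in\mathcal B(i):z_j=z_i\}|$ and $L^0=\frac2N\sum_i\log N_i$. Let $p_{ij}\propto e^{f(x_i,y_j)/\tau}$ and $p'_{ij}\propto e^{f(x_j,y_i)/\tau}$ be the softmax weights, each normalized over $j\in\mathcal B(i)$.

**Proof of Theorem 3.2.** Replacing $W$ by $W/\tau$, we may assume $\tau=1$.

*Optimization.* Each log-sum-exp term is convex, $2\Lambda$-Lipschitz and $\Lambda^2$-smooth in $W$. Hence $\hat L$ is $4\Lambda$-Lipschitz and $2\Lambda^2$-smooth, and $\|W^{(T)}\|_F\le2T/\Lambda$. At $U=\gamma^{-1}\log(BT)W^*$, each term with index $i$ is at most $\log(N_i+1/T)\le\log N_i+1/T$. Fact A.4 gives
$$\hat L(W^{(T)})-L^0\le\frac{2+\Lambda^2\|W^*\|_F^2\gamma^{-2}\log^2(BT)}T.\tag{2}$$

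*Generalization.* For fixed $W$, define $w(W)=\mathbb E\sum_{j\in\mathcal B(1):z_j\ne z_1}p_{1j}$. This function is $2\Lambda$-Lipschitz. Given $x_1$ and the classes in its batch, the texts of class $z_1$ are exchangeable. Therefore $\mathbb E[N_1p_{11}]=1-w(W)$, and symmetrically $\mathbb E[N_1p'_{11}]\le1$.

For a batch $b$, let $X_b$ be the average of its $2B$ quantities $-\log(N_ip_{ii})$ and $-\log(N_ip'_{ii})$. Then $\hat L-L^0=\frac2n\sum_bX_b$, and Jensen's inequality gives $\mathbb Ee^{-X_b}\le1-w/2\le e^{-w/2}$. The batches are independent, so by Markov's inequality $w\le\hat L-L^0+2t/n$ with probability at least $1-e^{-t}$.

Apply this to a $1/(\Lambda n)$-net of the ball of radius $2T/\Lambda$, chosen with at most $(5nT)^{d_1d_2}$ points. With probability at least $1-\delta$, throughout the ball,
$$w(W)\le\hat L(W)-L^0+\frac{6+2d_1d_2\log(5nT)+2\log(1/\delta)}n.\tag{3}$$

*Transfer.* Condition on $(x_1,y_1,z_1)$, which has the law of $(x,y^*,z)$. Let $\alpha$ be the probability that a fresh text has another class and scores at least $f(x_1,y_1)$. By a union bound, the conditional zero-shot error is at most $\min\{1,K\alpha\}$.

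We have $N_1=1$ with probability $(1-1/K)^{B-1}\ge1/e$. Given this, some other text in the batch ties or beats $y_1$ with probability at least
$$1-e^{-(B-1)\alpha}\ge(1-1/e)\frac B{2K}\min\{1,K\alpha\}.$$
The other classes then have total softmax weight at least $1/2$. Since $(1-1/e)/(2e)>1/9$, we obtain $w\ge\frac B{18K}\mathrm{Err}_1$. Combining this with (2) and (3) proves the theorem. ∎

## C Proof of Results in Section 4

Throughout, $m=\lceil600\log K\rceil$.

**Lemma C.1.** For all large $K$ and integers $K^{1/3}\le J\le K$, there are unit vectors $a_1,\dots,a_K\in\mathbb R^m$ such that:

1. $|\langle a_s,a_{s'}\rangle|\le0.1$ for $s\ne s'$;
2. for every set defined by at most three polynomial inequalities of degree at most four, the fraction of $a_1,\dots,a_J$ in the set is within $1/m$ of its uniform spherical measure;
3. $\frac1J\sum_{s\le J}a_sa_s^\top\succeq I/(2m)$.

*Proof.* Draw the vectors independently and uniformly. The spherical cap bound shows that the first property fails with probability at most $K^2e^{-m/200}\le1/K$. The sets in the second have VC dimension $O(m^4)$, so it fails with probability $O(m^3/\sqrt J)$ by Fact A.2 and Markov's inequality. The third fails with probability at most $me^{-J/(8m)}$ by Fact A.3. All three bounds tend to zero. ∎

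**Construction for Theorem 4.2.** Choose $\kappa\in(0,1)$ with $(4+2C_0)\kappa+2\kappa^2\le\delta/6$. Then choose an integer $M$ so large that, with $\theta=\pi/(4(M-1))$,
$$8r\theta\le\kappa^4,\qquad(2r+2)/M\le\delta/6.$$
For each level $\ell\in[M]$, put $\varphi_\ell=-\pi/8+(\ell-1)\theta$ and $c_\ell=(\cos\varphi_\ell,\sin\varphi_\ell)$. Apply Lemma C.1 with $J=\lfloor qK/M\rfloor$, and set
$$\mathcal V=\{c_\ell\otimes a_s:\ell\in[M],\ s\le J\}\ \cup\ \{c_1\otimes a_s:J<s\le J+K-JM\}.$$
Classes with the same $a_s$ form a *family*, and distinct members of a family are *siblings*. The set has $K$ elements and margin $\gamma=1-\cos\theta$.

Split $W$ into four $m\times m$ blocks and define the linear functional
$$\Phi(W)=\operatorname{tr}W_{11}-2\operatorname{tr}W_{22}.$$

**Lemma C.2.** For all large $K$, every $W$ with $\Phi(W)\ge0$ has $\mathrm{Err}_r(f_W)\ge(1-\delta)q$.

*Proof.* Let $c_\ell^\perp=(-\sin\varphi_\ell,\cos\varphi_\ell)$, and define the $m\times m$ matrices
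$$P_\ell=(c_\ell\otimes I)^\top W(c_\ell\otimes I),\qquad Q_\ell=(c_\ell^\perp\otimes I)^\top W(c_\ell\otimes I).$$

*Step 1: traces.* Write
$$\begin{pmatrix}\operatorname{tr}W_{11}&\operatorname{tr}W_{12}\\ \operatorname{tr}W_{21}&\operatorname{tr}W_{22}\end{pmatrix}=\begin{pmatrix}\lambda+\mu&\beta-\omega\\ \beta+\omega&\lambda-\mu\end{pmatrix},\qquad\rho=\sqrt{\mu^2+\beta^2}.$$
The hypothesis says $\lambda\le3\mu$. Hence, for some angle $\psi$ independent of $\ell$,
$$\operatorname{tr}P_\ell=\lambda+\mu\cos2\varphi_\ell+\beta\sin2\varphi_\ell\le4\rho,\qquad\operatorname{tr}Q_\ell=\omega+\rho\cos(2\varphi_\ell+\psi).$$
Call $\ell$ *typical* if $r<\ell\le M-r$ and $|\operatorname{tr}Q_\ell|\ge\kappa^2\rho$.

The angles $2\varphi_\ell+\psi$ have spacing $2\theta$ and meet at most two intervals on which the cosine is monotone. On each such interval, $|\cos t-\cos t'|\ge2(t-t')^2/\pi^2$. Two angles in one interval that both satisfy $|\operatorname{tr}Q_\ell|<\kappa^2\rho$ are therefore less than $\pi\kappa$ apart. It follows that at most $4\kappa M+2+2r$ levels are not typical.

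*Step 2: a necessary condition for success.* Fix a typical level and write $P=P_\ell$, $Q=Q_\ell$. Suppose that $c_\ell\otimes a$, with $a\in\{a_1,\dots,a_J\}$, is top-$r$ correct. Then it strictly beats at least one of any $r$ competitors. Its own score is $a^\top Pa$, and the sibling at level $\ell\pm j$ has score $\cos(j\theta)a^\top Pa\pm\sin(j\theta)a^\top Qa$. So for some $j,j'\in[r]$,
$$a^\top Qa<\tan(j\theta/2)\,a^\top Pa,\qquad-a^\top Qa<\tan(j'\theta/2)\,a^\top Pa.$$
Adding these gives $a^\top Pa>0$, and hence
$$|a^\top Qa|<r\theta\,a^\top Pa.\tag{4}$$

Put $A=4/\kappa^2$. As $m\to\infty$, the spherical measure of $\{a':\langle a',Pa\rangle\ge A\|Pa\|/\sqrt m\}$ tends to $\mathbb P(\mathcal N(0,1)\ge A)>0$. For large $K$, Lemma C.1 places at least $r+1$ of $a_1,\dots,a_J$ in this cap. Our class beats one of the corresponding classes $c_\ell\otimes a_s$, whose score is $\langle a_s,Pa\rangle$. Thus
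$$m(a^\top Pa)^2\ge A^2\|a\|^2\|Pa\|^2.\tag{5}$$

*Step 3: the condition is rare.* Let $E\subset\mathbb R^m$ be the set defined by (4) and (5). It is empty if $P=0$, so assume $P\ne0$. It is invariant under positive scaling, so its spherical measure is $\mathbb P(u\in E)$ for a standard Gaussian $u$. By Chebyshev's inequality and Fact A.1, the inequalities
$$\|u\|^2\ge m/4,\qquad|u^\top Pu-\operatorname{tr}P|\le\|P\|_F/\kappa,\qquad\|Pu\|\ge\kappa\|P\|_F$$
fail with probabilities at most $4/m$, $2\kappa^2$ and $C_0\kappa$, respectively.

Suppose all three hold and $u\in E$. By (4) and (5), $u^\top Pu\ge2\|P\|_F/\kappa$. The middle inequality then gives $u^\top Pu\le2\operatorname{tr}P\le8\rho$. By (4),
$$|u^\top Qu|<8r\theta\rho\le\kappa^4\rho\le\kappa^2|\operatorname{tr}Q|\le\kappa^2\,\mathbb E|u^\top Qu|.$$
This strict inequality is impossible if the quadratic form vanishes identically. Otherwise it has probability at most $C_0\kappa$ by Fact A.1. So $E$ has spherical measure at most $4/m+2\kappa^2+2C_0\kappa$.

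*Step 4: counting.* The set $E$ is defined by three polynomial inequalities of degree at most four. By Lemma C.1 and Step 1, the fraction of correct classes among the $JM$ classes with $s\le J$ is at most
$$4\kappa+\frac{2r+2}M+2\kappa^2+2C_0\kappa+\frac5m\le\frac\delta2$$
for large $K$. Hence $\mathrm{Err}_r\ge(1-\delta/2)(q-M/K)$. Since $q\ge K^{-1/2}$, this is at least $(1-\delta)q$ for large $K$. ∎

**Proof of Theorem 4.2.** For $v=c_\ell\otimes a$ and $v'=c_{\ell'}\otimes a'$,
$$\Phi(v'v^\top)=\langle a,a'\rangle\,(\cos\varphi_\ell\cos\varphi_{\ell'}-2\sin\varphi_\ell\sin\varphi_{\ell'}).$$
Because $\sin^2(\pi/8)<0.1465$, we have $\Phi(vv^\top)\ge0.56$ and $|\Phi(v'v^\top)|\le1.15|\langle a,a'\rangle|$. Consequently
$$\Phi\big((v-v')v^\top\big)=\Phi\big(v(v-v')^\top\big)\ge\begin{cases}0.4&\text{if the families differ},\\0&\text{if }v=v',\\-0.6&\text{if }v,v'\text{ are siblings}.\end{cases}\tag{6}$$
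Two independent samples are siblings with probability at most $qM/K$. They lie in the same family with probability at most $M/K$.

*Part 1.* With probability at least $1-qM|\mathcal P|/K$, no pair in $\mathcal P$ consists of siblings. Then $\Phi\ge0$ on every generator of the cone, and Lemma C.2 applies.

For Remark 4.4, choose $\sigma\in\{\pm1\}$ with $\Phi(\sigma W^{(0)})\ge0$, take $x=\sigma z$, and apply the same argument to $\sigma W$.

*Part 2.* The gradient is given by
$$-\nabla\hat L=\frac1{\tau N}\sum_i\sum_{j\in\mathcal B(i)}\big[p_{ij}(y_i-y_j)x_i^\top+p'_{ij}\,y_i(x_i-x_j)^\top\big].$$
Let $\nu_1$ be the fraction of samples that have a sibling in their batch. Let $\nu_2$ be the fraction of in-batch pairs $i\ne j$ that lie in one family.

By (6), $\Phi(-\nabla\hat L)\ge-1.2\nu_1/\tau$ at every $W$. At $W=0$ all softmax weights equal $1/B$, and $(B-1)/B\ge1/2$, so
$$\Phi(-\nabla\hat L(0))\ge\big(0.4(1-\nu_2)-1.2\nu_1\big)/\tau.$$
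Summing the updates and using $\eta_t\le\eta_0$, for $1\le t\le T$,
$$\Phi(W^{(t)})\ge\frac{\eta_0}\tau\big(0.4(1-\nu_2)-1.2\nu_1T\big).$$
This is nonnegative if $\nu_2\le1/2$ and $\nu_1\le1/(6T)$. Since $\mathbb E\nu_1\le qBM/K$ and $\mathbb E\nu_2\le M/K$, both conditions hold with probability at least $1-M(6qBT+2)/K$. Lemma C.2 completes the proof, with $C=6M$. ∎

**Proof of Theorem 4.6.** Let $M=\lceil6r/\delta\rceil$, let $b_1<\dots<b_M$ be equally spaced from $0.05$ to $0.0505$, and put $t_\ell=\sqrt{1-b_\ell^2}$. Then
$$|t_\ell-t_{\ell'}|\le0.051\,|b_\ell-b_{\ell'}|.\tag{7}$$
Take $\lceil K/M\rceil$ vectors $a_s$ with the first property of Lemma C.1. The classes are $(t_\ell,b_\ell a_s)$, with the last family truncated so that there are $K$ in total. Distinct classes are at distance at least $0.0005/M$, so the margin is a positive constant.

For a class $v=(t,ba)$, write its normalized image embedding as $(g_0,g')\in\mathbb R\times\mathbb R^m$, a vector of norm at most one. Call $v$ *uncentered* if $\langle g',a\rangle<0.051|g_0|$.

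*Correct classes are mostly uncentered.* At most a fraction $2r/M\le\delta/3$ of the classes have fewer than $r$ siblings at higher levels. Any other top-$r$ correct class strictly beats a sibling $(t',b'a)$ with $b'>b$. This means $\langle g',a\rangle(b'-b)<g_0(t-t')$, so the class is uncentered by (7).

*Few training samples are uncentered.* With probability at least $1-MNB/K$, no batch contains two samples from one family. Assume this event.

The matrix $\mathrm{diag}(0,I_m)$ gives the embedding $(0,a)$. All its in-batch gaps are at least $0.05-0.00505>0.044$. Therefore
$$\inf\hat L\le2(B-1)e^{-0.044/\tau}.$$

Now let $W$ be arbitrary and let sample $i$ be uncentered. The last $m$ coordinates of the other $B-1$ texts in its batch have a mean of norm at most
$$0.0505\sqrt{0.1+0.9/(B-1)}\le0.0505\sqrt{0.55}.$$
The average of $f(x_i,y_i)-f(x_i,y_j)$ over those texts is thus at most
$$0.051\cdot0.0005+0.0505\cdot0.051+0.0505\sqrt{0.55}<0.041.$$
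Take $c\le0.041$, so that $(B-1)e^{-0.041/\tau}\le1$. By Jensen's inequality, the first loss term of sample $i$ is at least
$$\log\big(1+(B-1)e^{-0.041/\tau}\big)\ge\tfrac12(B-1)e^{-0.041/\tau}.$$
All loss terms are nonnegative. If the loss of $W$ is at most twice the infimum, the fraction of uncentered samples is therefore at most $8e^{-0.003/\tau}$. Since $\tau\le c$, this is at most $\delta/3$ when $c$ is small enough.

*Passing to the population.* A class $v=(t,ba)$ is uncentered exactly when $\langle Wv,(0.051\sigma,a)\rangle<0$ for some $\sigma\in\{\pm1\}$. Both conditions are linear in $W$, so the sets of uncentered classes have VC dimension $O(d^2)$. By Fact A.2, for $N\ge Cd^2$, their empirical and true frequencies differ by at most $\delta/3$ for all $W$, with probability at least $1-\delta$. Adding the three fractions bounds the accuracy by $\delta$. ∎

## D Proof of Results in Section 5

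**Proof of Theorem 5.1.** The angles $\varphi_\ell$ are symmetric about zero and have mean square at least $(\pi/8)^2/3$. Also $|\sin\varphi_\ell|\ge0.97|\varphi_\ell|$. Hence $\frac1M\sum_\ell c_\ell c_\ell^\top\succeq I/25$. Together with $JM\ge K/2$ and Lemma C.1, this gives $\mathbb Ezz^\top\succeq I/(50d)$.

By Fact A.3, with the stated probability, $\hat\Sigma=\frac1N\sum_iz_iz_i^\top$ satisfies $I/(100d)\preceq\hat\Sigma\preceq I$. It suffices to prove $\|W^{(T)}-I\|_F\le\gamma/4$, because then $\langle W^{(T)}v,v-v'\rangle\ge\gamma/2$ for all distinct classes $v,v'$.

In the first run, $W^{(t+1)}-I=(W^{(t)}-I)(I-\hat\Sigma)$. Thus $\|W^{(T)}-I\|_F\le\sqrt d\,e^{-T/(100d)}\le\gamma/4$.

In the second run, the objective is convex and $(1/\eta)$-smooth. Samples of one class are identical, so $\hat L\ge L^0$ everywhere. Moreover, $\hat L(I)\le L^0+2Be^{-\gamma/\tau}$ and $\hat R(I)=0$. Fact A.4 with $U=I$ yields
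$$\frac{\|W^{(T)}-I\|_F^2}{200d}\le\hat R(W^{(T)})\le2Be^{-\gamma/\tau}+\frac d{2\eta T}\le\frac{\gamma^2}{3200d},$$
which is the required bound. ∎

## E Proof of Results in Section 6

Theorem 6.1 follows from four lemmas.

**Lemma E.1.** The encoders (1), with cosine similarity or Euclidean distance, satisfy $\mathbb E\,\mathrm{Err}_1\le(K_1+K_2+K_3)/(N+1)$.

*Proof.* Let $S=\mathrm{span}\{(x_i,y_i)\}$, so that $g(x)=h(y)$ exactly when $(x,y)\in S$. Positive pairs lie in a subspace of dimension $D=K_1+K_2+K_3$. Among $N+1$ vectors in that subspace, at most $D$ lie outside the span of the others. By exchangeability, a fresh pair satisfies
$$\mathbb P\big(g(x)\ne h(y)\big)\le D/(N+1).\tag{8}$$

Choose linear maps $Z_1,Z_2$ that recover the shared feature from images and texts, and let $\Delta(x,y)=Z_1x-Z_2y$. This map vanishes on $S$, so $\Delta\Pi=\Delta$. Therefore
$$\Delta g(x)=Z_1x,\qquad\Delta h(y)=Z_2y.\tag{9}$$
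Shared features are unit vectors. So (9) shows that no embedding is zero, and that embeddings from different classes are never positive multiples of each other.

Whenever $g(x)=h(y^*)$, the correct prompt consequently beats all others strictly, under either similarity. By conditional independence, $(x,y^*)$ is distributed as a fresh pair, and (8) applies. ∎

**Lemma E.2.** Some locked learner has $\mathbb E\,\mathrm{Err}_1\le132Kd/N$ on $\mathfrak D(K,d)$.

*Proof.* We may assume $N\ge96Kd$. The learner proceeds as follows.

- Build $g,h$ as in (1) from the first $\lfloor N/2\rfloor$ pairs, and write $h(y)=Vy$.
- List the values that $h(y_i)$ takes with frequency at least $1/(2K)$ on the remaining pairs.
- For each listed value $e$, let $w_e$ be the minimum-norm vector with $\langle w_e,e-e'\rangle\ge1$ for every other listed $e'$.
- Output $f(x,y)=\langle V^\top w_{g(x)},y\rangle$, using zero wherever $w_{g(x)}$ is undefined.

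Condition on the first half. Let $\rho_k=\mathbb P(g(x)\ne h(y)\mid z=v_k)$ and $\rho=\sum_k\rho_k$. By (8), $\mathbb E\rho\le6Kd/N$. Suppose $\rho\le1/4$.

Given class $k$, the variables $g(x)$ and $h(y)$ are independent and agree with probability $1-\rho_k$. Each therefore has an atom of mass at least $1-\rho_k$. The two atoms coincide, since otherwise $\rho_k\ge(1-\rho_k)^2$. Call this atom $e^{(k)}$. By (9), $\Delta e^{(k)}=v_k$, so the atoms are distinct.

Under the law of $h(y)$, each $e^{(k)}$ has mass at least $3/(4K)$, and all other values together have mass at most $1/(4K)$. By Chernoff bounds, the list is exactly $\{e^{(1)},\dots,e^{(K)}\}$ except with probability
$$2Ke^{-N/(48K)}\le2e^{-N/(96K)}\le96Kd/N,$$
where we used $K\le2^d$ and $N\ge96Kd$.

When the list is correct, each $w_{e^{(k)}}$ exists, because $\Delta^\top v_k/\gamma$ is feasible. The prediction is then correct if the test image and all $K$ prompts map to the atoms of their classes. This fails with probability at most $\rho/K+\rho\le2\rho$. Altogether,
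$$\mathbb E\,\mathrm{Err}_1\le\mathbb P(\rho>1/4)+2\,\mathbb E\rho+96Kd/N\le132Kd/N,$$
by Markov's inequality. ∎

For the lower bounds, fix any $K$-element set $\mathcal V\subset\{\pm1/\sqrt d\}^d$. Its margin is at least $2/d$. We draw the dictionaries at random and bound the average error, which lower-bounds the supremum.

**Lemma E.3.** Every locked learner has $\mathbb E\,\mathrm{Err}_1\ge\frac3{4096}\min\{1,Kd/N\}$ on some instance in $\mathfrak D(K,d)$.

*Proof.* Let $p=1/(2\max\{N,Kd\})$, and let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$. Draw $u_1,\dots,u_{d-1}$ independently and uniformly from $\{\pm4\}^d$.

Independently of $z$, a text has type $i\in[d-1]$ with probability $p$ each, and type $0$ otherwise. With an independent uniform sign $\sigma$, set $\zeta=\sigma e_i$ for type $i\ge1$ and $\zeta=5\sqrt d\,\sigma e_0$ for type $0$. Let
$$x=z,\qquad y=\Big(z+\sum_{i\ge1}\zeta_iu_i,\ \zeta\Big).$$
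The text dictionary and its inverse have norm $O(d)$. Texts of type $0$ have squared norm $1+25d$. All other texts have squared norm at most $(1+4\sqrt d)^2+1\le1+25d$.

Condition on the test class $z$. For $v_k\ne z$ and $i\ge1$, let $E_{k,i}$ be the event that prompt $k$ has type $i$, all other prompts have type $0$, and no training text has type $i$. These events are disjoint, and
$$\mathbb P(E_{k,i})=p\,(1-(d-1)p)^{K-1}(1-p)^N\ge p/4.$$

Write the learned embedding as $g(x)=(a,b)\in\mathbb R^d\times\mathbb R^d$. Given $E_{k,i}$, it is independent of $u_i$ and of the signs $\sigma,\sigma^*$ of $\bar y_k,y^*$. Given also $(a,b)$, the events
$$\sigma^*b_0\le0,\qquad\sigma b_i\ge0,\qquad\langle a,\sigma u_i\rangle\ge2\|a\|$$
are independent. The first two have probability at least $1/2$ each. For the third, the variable $Y=\langle a,u_i/4\rangle^2$ has mean $\|a\|^2$ and second moment at most $3\|a\|^4$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\|a\|^2/4)\ge3/16$. By symmetry, the third event has probability at least $3/32$.

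When all three events hold,
$$\langle g(x),\bar y_k\rangle\ge\|a\|\ge\langle g(x),y^*\rangle\qquad\text{and}\qquad\|\bar y_k\|\le\|y^*\|.$$
So $\bar y_k$ ties or beats $y^*$ under each of the three similarities. Summing over $k$ and $i$, the error is at least
$$(K-1)(d-1)\cdot\frac p4\cdot\frac3{128}\ge\frac3{4096}\min\{1,Kd/N\},$$
as claimed. ∎

**Lemma E.4.** Every learner has $\mathbb E\,\mathrm{Err}_1\ge\frac1{16}\min\{1,d/N\}$ on some instance in $\mathfrak D(K,d)$.

*Proof.* Let $p=1/(2\max\{N,d\})$, and draw $u_1,\dots,u_d$ independently and uniformly from $\mathcal V$. Independently of $z$, let $\xi$ equal each standard basis vector of $\mathbb R^d$ with probability $p$, and zero otherwise. Set $y=z$ and $x=(z+\sum_i\xi_iu_i,\ \xi)$.

With probability at least $dp/2$, the test image has $\xi$ equal to a basis vector, say the $i$th, that is absent from the sample. Given this, the learned score is independent of $(z,u_i)$. Exchanging $z$ and $u_i$ preserves their joint law, the image and the prompts. When $z\ne u_i$, at most one of the two orderings is classified correctly. The conditional error is therefore at least $(1-1/K)/2\ge1/4$, and the total error is at least $dp/8=\frac1{16}\min\{1,d/N\}$. ∎
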